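# AN EXACT CONVERGENCE CRITERION FOR GAUSS-NEWTON, LEVENBERG-MARQUARDT AND GRADIENT ITERATIONS UNDER A FROBENIUS-LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider nonlinear least squares problems whose Jacobian has full column rank at the starting point and satisfies a Lipschitz condition in the Frobenius norm. The Lipschitz bound may grow with the distance from that point, and the residual need not vanish at the solution. A criterion involving three numbers computed at the starting point is shown to guarantee convergence, with error bounds, for a class of iterations. The class contains the Gauss-Newton method, its under-relaxed forms, the Levenberg-Marquardt method and the gradient method with short steps, provided that the damping does not grow too fast.

For overdetermined problems the criterion is exact in terms of these data. If it fails for all radii up to $R$, then, one borderline case excepted, some problem with the same data has no stationary point within distance $R$. For a constant Lipschitz bound the boundary of the region of convergence is found in closed form.

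## 1. Introduction.

Let $f$ be a continuously differentiable map from an open set $\Omega\subset E^n$ into $E^m$, $n\le m$, and put $J=f'$, $N=J^TJ$, $\varphi=J^Tf$. The stationary points of $\|f\|^2$ are the zeros of $\varphi$. They are commonly computed by iterations

$$x_{\nu+1}=x_\nu+p_\nu,\qquad p_\nu=-T_\nu^{-1}\varphi(x_\nu),\tag{1.1}$$

with nonsingular matrices $T_\nu$. The choice $T_\nu=N(x_\nu)$ is the Gauss-Newton method. Multiples of $N(x_\nu)$ give the relaxation of Hartley [10], the matrices $N(x_\nu)+\lambda_\nu I$ give the Levenberg-Marquardt method [15], and multiples of $I$ give the gradient method.

Pereyra [17, Theorems 2.1 and 4.3], building on Bartle [2], gave conditions for the convergence of (1.1), and error bounds, which a computer can verify without knowing the solution. We ask how far a theorem of this kind can go.

Let $\sigma$ be the smallest singular value of $J(x_0)$. Let $\eta$ and $s$ be the lengths of the components of $f(x_0)$ in the range of $J(x_0)$ and orthogonal to it. If $L$ is a Lipschitz constant of $J$ in the Frobenius norm, put

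$$h=L\eta/\sigma^2,\qquad j=Ls/\sigma^2 .\tag{1.2}$$

Theorem 4.3 of [17] cannot cover all smooth problems with given $h$ and $j$ unless $j<1/4$ and $h\le1/64$ (see Section 6).

The main later line of work starts with Deuflhard and Heindl [6] and Häussler [11]. It assumes, besides a Lipschitz or majorant condition, that

$$\|J(y)^\dagger(I-J(x)J(x)^\dagger)f(x)\|\le\kappa\|x-y\|,\qquad\kappa<1,\tag{1.3}$$

throughout a region; see [13], [14], [9], [1]. In the Lipschitz case the criterion of [9, Theorem 14] is

$$\frac{L\,\|J(x_0)^\dagger f(x_0)\|}{\sigma}\le\Delta(\kappa)=\frac{(1-\kappa)^2}{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}},\tag{1.4}$$

where $L$ may be taken in the spectral norm. Dedieu and Kim [5] gave sufficient conditions for analytic $f$. For nonzero residuals there are also local results, which start from a given solution [7], [3], and complexity bounds, in which linear convergence comes from an assumed Polyak-Łojasiewicz inequality [19].

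We assume neither (1.3) nor the existence of a solution. Under a Frobenius-Lipschitz condition and for $\sigma>0$, we prove one criterion for all iterations whose steps satisfy conditions (d) and (e) of Theorem 2.1. For $m>n$ we show that the criterion and its error bound are the best possible in terms of $\sigma,\eta,s$ and the Lipschitz bound. In the variables (1.2) the boundary is an explicit curve from $(h,j)=(0.4870\ldots,0)$ to $(0,1)$, with

$$h\sim\tfrac{\sqrt2}{3}(1-j)^{3/2}\qquad(j\to1).$$

Below the curve all these iterations converge. Above it there may be no stationary point at all, so no theorem about any method can guarantee more from these data. By comparison, (1.4) guarantees at most $h\le\Delta(j)\sim\frac12(1-j)^2$.

This optimality refers to the class of all problems with given data. On a particular problem the constants of [17], or $\kappa$ in (1.3), may be small through cancellation, and those theorems may then apply when ours does not. The results based on (1.3) also admit deficient rank, which we do not treat. With the spectral norm our convergence theorem holds after multiplying the Lipschitz bound by $\sqrt3$, and it is false without some such factor. We do not determine the exact region for that norm.

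Several ideas come from elsewhere. Variable Lipschitz bounds are due to Wang [18]. Arguing with invariant sets follows Ferreira and Svaiter [8]. Hildebrand [12] treated the worst case of a Newton step, for self-concordant functions, as a problem of optimal control. That view led to the curves of Section 4, which obey the classical linear tangent steering law [4]. Condition (d) is akin to the potential used by Oymak and Soltanolkotabi [16] for the gradient method with zero residual.

Section 2 contains the general theorem, Section 3 its application to particular methods, and Section 4 the proof of exactness. Section 5 describes how the hypotheses are checked, and Section 6 gives examples.

## 2. The general iteration.

Norms of vectors are Euclidean. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ the Frobenius norm. $S(x,\rho)$ is a closed ball. Let $\sigma(x)$ be the smallest singular value of $J(x)$. Where it is positive, put

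$$P=JJ^\dagger,\qquad d=-J^\dagger f,\qquad\delta=\|d\|,\qquad\eta=\|Pf\|,\qquad s=\|(I-P)f\|.$$

Thus $d$ is the Gauss-Newton step. A subscript $\nu$ denotes evaluation at $x_\nu$. With the step $p_\nu$ we associate

$$c_\nu=\|J_\nu(p_\nu-d_\nu)\|+\sigma_\nu\|p_\nu\|.$$

Always $c_\nu\ge\sigma_\nu\delta_\nu$. For the Gauss-Newton step, $c_\nu=\sigma_\nu\delta_\nu\le\eta_\nu$.

Let $\ell$ be a positive, continuous, nondecreasing function on $[0,\infty)$, and let $\rho,\beta>0$. For $0\le\tau\le\rho$ put $\bar\ell(\tau)=\ell(\rho-\tau)$, $\mu(\tau)=\sqrt{\beta^2+\tau^2}$, and

$$m_i(\tau)=\int_0^\tau\frac{t^i\,\bar\ell(t)}{\mu(t)}\,dt\quad(i=0,1,2),\qquad M(\tau)=\int_0^\tau\bar\ell\mu\,dt=\beta^2m_0+m_2 .$$

Finally let $a=m_0M$, $b=m_2M$, and, for $\sigma^2>a(\tau)$,

$$G(\tau,s,\sigma)=\left(b(\tau)+\frac{a(\tau)\,s^2}{\sigma^2-a(\tau)}\right)^{1/2}.\tag{2.1}$$

The function $G$ takes the place of the term $L\tau^2/2$ in Kantorovich's theorem.

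**Theorem 2.1.** *Let $S(x_0,\rho)\subset\Omega$ and $0<k\le1$. Suppose that*

(a) $\|J(x)-J(y)\|_F\le k\,\ell(t)\|x-y\|$ *for* $x,y\in S(x_0,t)$, $t\le\rho$,

(b) $\sigma_0^2>a(\rho)$,

(c) $c_0+G(\rho,s_0,\sigma_0)\le\rho\,\sigma_0$,

(d) $c_\nu\le\eta_\nu$ *at every iterate with* $\sigma_\nu>0$,

(e) $\sum_\nu\|T_\nu\|^{-1}=\infty$.

*Then the iterates (1.1) remain in $S(x_0,\rho)$, they satisfy $\sigma_\nu\ge\sigma_0-\sqrt{a(\rho)}$, and they converge to a zero $x^*$ of $\varphi$. Moreover*

$$\|x^*-x_\nu\|\le\rho_\nu:=\rho-\sum_{i<\nu}\|p_i\|,\tag{2.2}$$

$$\|J_\nu(x^*-x_\nu-d_\nu)\|\le k\,\sigma_\nu\|x^*-x_\nu\|.\tag{2.3}$$

*If $k<1$, then $x^*$ is the only zero of $\varphi$ in $S(x_0,\rho)$, it minimizes $\|f\|$ on that ball, and $\|x^*-x_\nu\|\le\delta_\nu/(1-k)$.*

In view of (d), condition (c) follows from

$$\eta_0+G(\rho,s_0,\sigma_0)\le\rho\,\sigma_0,\tag{2.4}$$

which does not involve the method. If the hypotheses hold with $k=1$ and strict inequality in (c), then they also hold with some $k<1$, on replacing $\ell$ by $\ell/k$.

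The proof uses two lemmas. The first shows that an inequality like (c) is preserved along a step.

**Lemma 2.2.** *Let $0<t_1\le r_0<\tau_0\le\rho$, and write $r=r_0-t$, $\tau=\tau_0-t$. Let $x(t)$, $0\le t\le t_1$, be an affine path in $\Omega$, and let $X$ be a point with $\|X-x(t)\|\le r$ for all $t$. Suppose that $J(x(t))$ is Lipschitz in $t$, with derivative $A$ satisfying $\|A\|_F\le\bar\ell(\tau)$ almost everywhere. With all quantities evaluated at $x(t)$, put*

$$z=f+J(X-x),\qquad\alpha=\|Pz\|,\qquad Z=\alpha+r\sigma+G(\tau,s,\sigma)-\tau\sigma .$$

*Then $\sigma-\sqrt{a(\tau)}$ is nondecreasing in $t$. If $\sigma^2>a(\tau)$ and $Z\le0$ at $t=0$, then both inequalities hold on $[0,t_1]$.*

*Proof:* We have $da/d\tau=\bar\ell\,(M/\mu+m_0\mu)\ge2\bar\ell\sqrt a$, while $|\sigma'|\le\bar\ell$. This gives the first assertion. Under the hypothesis at $t=0$, therefore, $J$ keeps full rank, and $P,\alpha,s,\sigma,Z$ are Lipschitz in $t$. We work at an interior point where these functions and $J$ are differentiable.

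Put $u=(X-x)/r$, so that $\|u\|\le1$ and $z'=rAu$. Since $(I-P)z=(I-P)f$, we may write

$$Pz=-\alpha y,\qquad(I-P)z=se .$$

Here $y$ and $e$ are unit vectors, except that we take $y=0$ if $\alpha=0$ and $e=0$ if $s=0$. Put $\zeta=\sigma J^\dagger y$, so that $\|\zeta\|\le1$. Choose unit vectors $v,w$ with $Jv=\sigma w$ and $J^Tw=\sigma v$. Then $\langle y,w\rangle=\langle\zeta,v\rangle$, and $e$ is orthogonal to $y$ and $w$.

The derivative $P'$ is the sum of $(I-P)AJ^\dagger$ and its transpose. Differentiating $\alpha^2=\langle z,Pz\rangle$ and $s^2=\langle z,(I-P)z\rangle$ we find

$$\alpha'=-\frac s\sigma\langle e,A\zeta\rangle-r\langle y,Au\rangle,\qquad s'=\frac\alpha\sigma\langle e,A\zeta\rangle+r\langle e,Au\rangle .$$

These formulas remain true where $\alpha$ or $s$ vanishes, since the derivative of that function is then zero. Also $\sigma'=\langle w,Av\rangle$, because for fixed $v$ the nonnegative function $\|Jv\|-\sigma$ vanishes at the point considered.

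Put $q=s\sigma/(\sigma^2-a)$. From (2.1), with subscripts on $G$ denoting partial derivatives,

$$G_s\ge0,\quad G_\sigma=-qG_s,\quad GG_s+s=\sigma q,\quad G-sG_s=b/G,\tag{2.5}$$

and $G^2(1+G_s^2)=b+aq^2=M(m_2+q^2m_0)$. Furthermore

$$2GG_\tau=\frac{db}{d\tau}+q^2\frac{da}{d\tau}=\bar\ell\left[\mu\,(m_2+q^2m_0)+\frac{M(\tau^2+q^2)}{\mu}\right].$$

The inequality of the arithmetic and geometric means now gives

$$G_\tau\ge\bar\ell\,\sqrt{(\tau^2+q^2)(1+G_s^2)} .\tag{2.6}$$

Let $C=\tau-r+qG_s>0$ and $W=(s-\alpha G_s)/\sigma$. Collecting terms,

$$Z'=-G_\tau+\operatorname{tr}(B^TA),\qquad B=-r\,yu^T-C\,wv^T+e\,(rG_su-W\zeta)^T .\tag{2.7}$$

Put $\chi=\langle u,\zeta\rangle\le1$. Since $2vv^T-I$ is orthogonal, $2\langle\zeta,v\rangle\langle u,v\rangle\le1+\chi$. Hence

$$\|B\|_F^2\le r^2+C^2+rC(1+\chi)+r^2G_s^2+W^2-2rG_sW\chi .$$

The coefficient of $\chi$ is $r(C-2G_sW)$. Using $\sigma(\tau-r)=\alpha+G-Z$, $\sigma q\ge s$ and (2.5),

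$$\sigma(C-2G_sW)=\alpha+G-Z+(\sigma q-2s)G_s+2\alpha G_s^2\ \ge\ b/G-Z .$$

So, as long as $Z\le b/G$, we may replace $\chi$ by $1$ and obtain

$$\|B\|_F^2\le(r+C)^2+(rG_s-W)^2 .$$

Now $r+C=\tau+qG_s$, and by (2.5)

$$rG_s-W=\frac{G_s(\tau\sigma-G+Z)-s}{\sigma}=\tau G_s-q+\frac{G_sZ}{\sigma}.$$

Since $(\tau+qG_s)^2+(\tau G_s-q)^2=(\tau^2+q^2)(1+G_s^2)$, formulas (2.6) and (2.7) yield

$$Z'\le\bar\ell\,G_s|Z|/\sigma\qquad\text{wherever }Z\le b/G .$$

On $[0,t_1]$ the factor $\bar\ell G_s/\sigma$ is bounded and $b/G$ has a positive minimum. By Gronwall's inequality $Z$ cannot become positive. ∎

The second lemma locates the stationary points.

**Lemma 2.3.** *Assume (a). Let $0<\tau\le\rho$, $x\in S(x_0,\rho-\tau)$, $\sigma(x)^2>a(\tau)$, and $X=x+d(x)$. If $\|y-x\|\le\tau$ and $\langle\varphi(y),y-X\rangle\le0$, then*

$$\|J(x)(y-X)\|\le k\,\frac{\|y-x\|}{\tau}\,G(\tau,s(x),\sigma(x)).$$

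*Proof:* We may suppose $y\ne X$. Let $u=(y-x)/\tau$, $k_1=k\|u\|\le1$, and $A(t)=-\frac{d}{dt}J(y-tu)$ for $0\le t\le\tau$. Since $y-tu\in S(x_0,\rho-t)$, we have $\|A(t)\|_F\le k_1\bar\ell(t)$ almost everywhere. Moreover

$$J(y)=J(x)+\int_0^\tau A\,dt,\qquad f(y)=(I-P(x))f(x)+J(x)(y-X)+\int_0^\tau tAu\,dt .$$

Let $e$ be the unit vector along $y-X$, and put $v=J(x)e$ and $\xi=\|J(x)(y-X)\|$. Then

$$\|J(y)e-v\|\le\int_0^\tau\bar\ell\,dt\le\sqrt a<\sigma\le\|v\| .$$

So the unit vector $w$ along $J(y)e$ exists and makes an angle $\psi<\pi/2$ with $v$. By hypothesis $\langle f(y),w\rangle\le0$. With $\Pi=I-ww^T$ we also have $\Pi J(y)e=0$. Since $(I-P(x))f(x)$ is orthogonal to $v$, these two facts give

$$\xi\cos\psi-s\sin\psi\le U:=\int_0^\tau t\|A^Tw\|\,dt,\qquad\sigma\sin\psi\le\int_0^\tau\|\Pi Ae\|\,dt .$$

Now $\|A^Tw\|^2+\|\Pi Ae\|^2\le\|A\|_F^2$, so Schwarz's inequality gives

$$\frac{U^2}{m_2}+\frac{\sigma^2\sin^2\psi}{m_0}\le\int_0^\tau\frac{\mu}{\bar\ell}\,\|A\|_F^2\,dt\le k_1^2M .$$

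A second application of Schwarz's inequality gives

$$(U+s\sin\psi)^2\le G^2\left(\frac{U^2}{b}+\frac{(\sigma^2-a)\sin^2\psi}{a}\right)\le G^2(k_1^2-\sin^2\psi)\le k_1^2G^2\cos^2\psi .$$

Thus $\xi\le k_1G$. ∎

*Proof of Theorem 2.1:* We show by induction that $\rho_\nu>0$ and

$$\sigma_\nu-\sqrt{a(\rho_\nu)}\ge\sigma_0-\sqrt{a(\rho)}>0,\qquad c_\nu+G(\rho_\nu,s_\nu,\sigma_\nu)\le\rho_\nu\sigma_\nu .\tag{2.8}$$

For $\nu=0$ this is (b) and (c). Assume it for $\nu$. If $p_\nu=0$, the sequence is constant from then on, so suppose $p_\nu\ne0$. Since $G>0$, we have $\|p_\nu\|<\rho_\nu$.

Apply Lemma 2.2 to the segment from $x_\nu$ to $X=x_{\nu+1}$, run at unit speed, with $t_1=r_0=\|p_\nu\|$ and $\tau_0=\rho_\nu$. The bound on $A$ follows from (a), because $x(t)\in S(x_0,\rho-\tau)$. The quantity $\alpha+r\sigma$ equals $c_\nu$ at the start and $\eta_{\nu+1}$ at the end. Together with (d), this gives (2.8) for $\nu+1$.

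Consequently $\sum\|p_\nu\|\le\rho$, the iterates converge, and (2.2) holds. Since $\|\varphi(x_\nu)\|\,\|T_\nu\|^{-1}\le\|p_\nu\|$, condition (e) forces $\liminf\|\varphi(x_\nu)\|=0$. Hence $\varphi(x^*)=0$. Lemma 2.3 with $x=x_\nu$, $\tau=\rho_\nu$, $y=x^*$, together with (2.8), gives (2.3). For $k<1$ the bound $\delta_\nu/(1-k)$ follows from (2.3).

For uniqueness, consider the Gauss-Newton sequence $\hat x_\nu$ from $x_0$. It satisfies (c) and (d), because $\sigma_0\delta_0\le c_0$, and hence it satisfies (2.8). For this sequence (2.8) says that $G(\hat\rho_\nu,\hat s_\nu,\hat\sigma_\nu)\le\hat\sigma_\nu\hat\rho_{\nu+1}$. If $y\in S(x_0,\rho)$ is any zero of $\varphi$, Lemma 2.3 gives inductively

$$\|y-\hat x_\nu\|\le k^\nu\hat\rho_\nu .\tag{2.9}$$

For $k<1$ there is therefore only one such $y$.

Finally, let $k<1$ and let $y$ minimize $\|f\|$ on $S(x_0,\rho)$. Since $\hat x_1$ lies in this ball, $\langle\varphi(y),y-\hat x_1\rangle\le0$. Lemma 2.3 gives $\|y-\hat x_1\|\le k(\rho-\delta_0)$. So $y$ is an interior point, $\varphi(y)=0$, and $y=x^*$. ∎

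*Remark.* The matrix $B$ in (2.7) has rank at most three, so $\operatorname{tr}(B^TA)\le\sqrt3\,\|A\|\,\|B\|_F$. In Lemma 2.3 we have $\|A^Tw\|^2+\|\Pi Ae\|^2\le2\|A\|^2$. Hence, in every dimension, the left side of (a) may be replaced by $\sqrt3\,\|J(x)-J(y)\|$.

## 3. Particular methods.

Condition (d) concerns only the linearized problem, and it can be verified once and for all for the usual methods. Inequalities between symmetric matrices are meant in the sense of quadratic forms.

**Lemma 3.1.** *At a point with $\sigma>0$, let $T$ be symmetric and commute with $N$. Suppose that, for some $\omega\in(0,1]$,*

$$N\le T,\qquad\sigma^2I\le\omega T\le N .\tag{3.1}$$

*Then $p=-T^{-1}\varphi$ satisfies $\|J(p-d)\|+\sigma\|p\|\le\eta$. Moreover, if a vector $e$ satisfies $\|J(e-d)\|\le k\sigma\|e\|$, then*

$$\|e-p\|^2\le\big(1-(1-k^2)\omega\big)\|e\|^2 .$$

*Proof:* Use coordinates in a common orthonormal eigenbasis. Let $n_i$ be the eigenvalues of $N$ and $\pi_i$ those of $T^{-1}N$. Then $p_i=\pi_id_i$, and (3.1) says that $\omega\le\pi_i\le\min(1,\omega n_i/\sigma^2)$. Hence

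$$\|J(p-d)\|^2\le(1-\omega)\sum(1-\pi_i)n_id_i^2,\qquad\sigma^2\|p\|^2\le\omega\sum\pi_in_id_i^2 .$$

The two sums add up to $\eta^2$, and Schwarz's inequality gives the first assertion. By convexity,

$$(e_i-p_i)^2\le(1-\pi_i)e_i^2+\pi_i(e_i-d_i)^2\le(1-\omega)e_i^2+\omega\sigma^{-2}n_i(e_i-d_i)^2 .$$

Summing over $i$ gives the second. ∎

**Theorem 3.2.** *Let $S(x_0,\rho)\subset\Omega$ and assume (a), (b) and (2.4). At each step let $T_\nu$ be chosen freely in one of the forms*

$$T_\nu=(N_\nu+\lambda_\nu I)/\gamma_\nu\quad(\lambda_\nu\ge0,\ 0<\gamma_\nu\le1),\qquad T_\nu=\lambda_\nu I\quad(\lambda_\nu\ge\|N_\nu\|).$$

*Put $\omega_\nu=\sigma_\nu^2\|T_\nu^{-1}\|$, and suppose $\sum\omega_\nu=\infty$. Then the conclusions of Theorem 2.1 hold, and*

$$\|x^*-x_{\nu+1}\|^2\le\big(1-(1-k^2)\omega_\nu\big)\|x^*-x_\nu\|^2 .\tag{3.2}$$

*For the Gauss-Newton method, $\eta_0$ may be replaced in (2.4) by $\sigma_0\delta_0$, and $\|x^*-x_\nu\|\le k^\nu\rho_\nu$.*

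*Proof:* In the first case $\omega_\nu T_\nu=\sigma_\nu^2(N_\nu+\lambda_\nu I)/(\sigma_\nu^2+\lambda_\nu)$, and in the second $\omega_\nu T_\nu=\sigma_\nu^2I$. So (3.1) holds, and with it (d). Since $\|T_\nu\|^{-1}\ge\omega_\nu/\|N_\nu\|$ and $N$ is bounded on the ball, (e) holds. Inequality (3.2) follows from (2.3) and Lemma 3.1 with $e=x^*-x_\nu$. The last statement is (c) together with (2.9). ∎

Arbitrary approximations to $N_\nu$, symmetric or not, can be admitted at the price of a stronger Lipschitz condition. We do not claim that the next result is exact.

**Theorem 3.3.** *Let $0\le\epsilon<1$, $\vartheta=(1-\epsilon)/(1+\epsilon)$ and $S(x_0,\rho/\vartheta)\subset\Omega$. Suppose that $\|I-T_\nu^{-1}N_\nu\|\le\epsilon$ for all $\nu$, and that*

$$\|J(x)-J(y)\|_F\le\vartheta\,\ell(t)\|x-y\|\qquad\text{for }x,y\in S(x_0,t/\vartheta),\ t\le\rho .$$

*If (b) holds and $\sigma_0\delta_0+G(\rho,s_0,\sigma_0)\le\rho\sigma_0$, then (1.1) converges to a zero of $\varphi$, and $\sum\|p_\nu\|\le\rho/\vartheta$.*

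*Proof:* We have $\|d_\nu-p_\nu\|\le\epsilon\delta_\nu$, and hence $\|d_\nu-p_\nu\|+\vartheta\|p_\nu\|\le\delta_\nu$. Repeat the induction (2.8) with $\sigma_\nu\delta_\nu$ in place of $c_\nu$ and with $\rho_\nu=\rho-\vartheta\sum_{i<\nu}\|p_i\|$. In Lemma 2.2 run the segment at speed $1/\vartheta$, and take $X=x_\nu+d_\nu$, $r_0=\delta_\nu$, $t_1=\vartheta\|p_\nu\|$.

The inequality $\|X-x(t)\|\le r$ holds at both ends, and so throughout by convexity. At the start $\alpha=0$. At the end $d_{\nu+1}=X-x_{\nu+1}-J^\dagger z$, so that $\sigma_{\nu+1}\delta_{\nu+1}\le\alpha+r\sigma$. This completes the induction and bounds $\sum\|p_\nu\|$. Since $(1-\epsilon)\delta_\nu\le\|p_\nu\|\to0$, the limit is a zero of $\varphi$. ∎

## 4. Exactness of the criterion.

Fix $m>n$, the function $\ell$, and numbers $\sigma>0$, $\eta>0$, $s\ge0$. Let $\mathcal F$ be the class of continuously differentiable maps $f:E^n\to E^m$ which have these values of $\sigma,\eta,s$ at $x_0=0$ and satisfy the inequality in (a), with $k=1$, for all $t$.

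Define $\bar\rho$ by $\int_0^{\bar\rho}\ell\,dt=\sigma$, and let $0<\rho<\bar\rho$. We have

$$a(\rho)=\frac12\int_0^\rho\!\!\int_0^\rho\bar\ell(t)\bar\ell(t')\left(\frac{\mu(t)}{\mu(t')}+\frac{\mu(t')}{\mu(t)}\right)dt\,dt' .$$

As $\beta$ runs through $(0,\infty)$, this decreases strictly from $\infty$ to $(\int_0^\rho\ell\,dt)^2<\sigma^2$. Hence the equation

$$\sigma^2-a(\rho)=s\sigma/\beta\tag{4.1}$$

has exactly one root $\beta$, and the root depends continuously on $\rho$. With this $\beta$, and with $m_i$ and $M$ evaluated at $\rho$, put

$$g=\sqrt{\sigma^2-\beta^2m_0^2},\qquad\Psi(\rho)=\rho\sigma-\frac{gM}{\sigma},\qquad\lambda=g-m_1,\qquad D(\rho)=\lambda-\beta\,\ell(\rho).$$

Since $\sigma^2\ge a$, we have $g^2\ge m_0m_2>m_1^2$. Thus $0<\lambda\le\sigma$.

**Lemma 4.1.** *Let $\eta>\Psi(\rho)$.*

(i) *If $D(\rho)\ge0$, some $f\in\mathcal F$ has no stationary point in $S(0,\rho)$.*

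(ii) *If $D(\rho)=0$, some $f\in\mathcal F$ has no stationary point at all.*

*If $\sigma^2\le s\,\ell(0)$, the conclusion of* (ii) *holds for every $\eta>0$.*

*Proof:* It suffices to construct a plane curve $f(t)$ with the given data at $t=0$, with $\|f''(t)\|\le\ell(|t|)$, and with $\langle f,f'\rangle<0$ on the required interval. The map $(f(t_1),\sigma t_2,\dots,\sigma t_n,0,\dots,0)$ then serves for general $n$ and $m$. All curves below are continuously differentiable and piecewise twice so. They are continued linearly for $t<0$.

For $0\le t\le\rho$ put $\tau=\rho-t$ and $g(\tau)=\lambda+m_1(\tau)$, and define

$$\Gamma(t)=\big(\beta g(\tau),\,m_2(\tau)\big)-\tau\big(\beta m_0(\tau),\,g(\tau)\big).$$

Differentiation gives $\Gamma'=(\beta m_0,g)$ and $\Gamma''=-\bar\ell\,(\beta,\tau)/\mu$, so that $\|\Gamma''(t)\|=\ell(t)$. Also

$$\langle\Gamma,\Gamma'\rangle=gM-\tau(g^2+\beta^2m_0^2),\qquad\det(\Gamma,\Gamma')=\beta(g^2-m_0m_2).$$

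At $t=0$ we obtain $\|\Gamma'\|=\sigma$, $\langle\Gamma,\Gamma'\rangle=-\sigma\Psi(\rho)$ and, by (4.1), $\det(\Gamma,\Gamma')=s\sigma$. At $t=\rho$ we have $\Gamma=(\beta\lambda,0)$ and $\Gamma'=(0,\lambda)$. For $\tau>0$,

$$\frac{d}{d\tau}(\tau g-M)=g-\frac{\beta^2\bar\ell}{\mu}>D(\rho)\ge0 .$$

Hence $\tau g>M$, and $\langle\Gamma,\Gamma'\rangle<0$ for $t<\rho$.

(i) Start on the tangent line of $\Gamma$ at $\Gamma(0)$, at the distance $\eta-\Psi(\rho)$ before that point. Move with speed $\sigma$ until $\Gamma(0)$ is reached, at a time $t_0>0$. Then follow $\Gamma(t-t_0)$, and afterwards continue linearly. This curve has the data $\sigma,\eta,s$. It satisfies $\|f''(t)\|\le\ell(t)$ because $\ell$ is nondecreasing, and $\langle f,f'\rangle<0$ for $t<t_0+\rho$.

(ii) Take $\gamma<1$ so close to $1$ that $(1-\gamma^2)\sigma^2<2\ell(0)(\eta-\Psi(\rho))$. On the straight part, first reduce the speed from $\sigma$ to $\gamma\sigma$ with deceleration $\ell(0)$; the choice of $\gamma$ leaves room for this. After reaching $\Gamma(0)$, at a time $t_0$, follow $\Gamma(\gamma(t-t_0))$. The end of $\Gamma$ is reached at a time $t_1>\rho$. We have $\langle f,f'\rangle<0$ before $t_1$, while at $t_1$

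$$f\ne0,\qquad\langle f,f'\rangle=0,\qquad\|f'\|^2/\|f\|<\ell(\rho),\tag{4.2}$$

since $\gamma^2\lambda/\beta=\gamma^2\ell(\rho)$. If $\sigma^2\le s\ell(0)$, use only the straight part, from $(s,-\eta)$ to $(s,0)$, with a slight reduction of speed. Then (4.2) holds with $\rho=0$.

Choose $\epsilon>0$ with $\|f'\|^2/\|f\|+\epsilon\|f'\|<\ell(\rho)$ at $t_1$. From a time $t_2\in(\rho,t_1)$ onward, replace the curve by the solution of

$$f''=-\frac{\|f'\|^2}{\|f\|^2}\,f-\epsilon f'$$

with the same position and velocity. Along this solution both $\langle f,f'\rangle$ and $\|f\|\,\|f'\|$ are constant multiples of $e^{-\epsilon t}$. So $\langle f,f'\rangle$ stays negative, and

$$\|f\|^2\ge\|f(t_2)\|^2-\frac2\epsilon\,|\langle f(t_2),f'(t_2)\rangle|,\qquad\|f'\|\le\frac{\|f(t_2)\|\,\|f'(t_2)\|}{\|f\|}.$$

As $t_2\to t_1$, the resulting bounds for $\|f\|$ and $\|f'\|$ tend to the values these had at $t_1$. For $t_2$ close to $t_1$ the solution therefore exists for all $t\ge t_2$, and $\|f''\|\le\ell(\rho)\le\ell(t)$. ∎

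Combining this with Theorem 2.1, we obtain the following result.

**Theorem 4.2.** *Let $m>n$ and $0<R\le\infty$. Let $\rho$ range over the numbers with $0<\rho\le R$ and $\rho<\bar\rho$.*

(i) *Suppose that for some $\rho$ either $\eta<\Psi(\rho)$, or $\eta=\Psi(\rho)$ and $s>0$. Then for every $f\in\mathcal F$, every iteration satisfying (d) and (e) converges to a stationary point in $S(0,R)$.*

(ii) *If $\eta>\Psi(\rho)$ for all $\rho$, then some $f\in\mathcal F$ has no stationary point in $S(0,R)$.*

*Proof:* (i) If $s>0$, then (4.1) gives (b) and

$$G^2=M\left(m_2+\beta^2m_0\frac{\sigma^2-m_0M}{\sigma^2}\right)=\frac{g^2M^2}{\sigma^2}.$$

So (2.4) is the inequality $\eta\le\Psi(\rho)$. If $s=0$, then $\sigma^2=a$ and $gM/\sigma=\sqrt b$. A slightly larger $\beta$ then satisfies (b) and (2.4). In both cases Theorem 2.1 applies.

(ii) By Lemma 4.1 we may suppose $\sigma^2>s\ell(0)$. As $\rho\to0$, we have $a(\rho)\to0$ for each fixed $\beta$, so the root of (4.1) tends to $s/\sigma$. Also $\lambda\to\sigma$, because $\beta m_0$ and $m_1$ are at most $\int_0^\rho\ell\,dt$. Thus $D(\rho)>0$ for small $\rho$.

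As $\rho\to\bar\rho$, the limit of $a(\rho)$ exceeds $\sigma^2$ for each fixed $\beta$. So the root tends to infinity, and $D(\rho)\to-\infty$. Hence either $D$ vanishes at some $\rho\le R$, or $R<\bar\rho$ and $D(R)>0$. Lemma 4.1 covers both cases. ∎

For $s>0$ the criterion is thus necessary and sufficient, and the least $\rho$ with $\eta\le\Psi(\rho)$ is the best error bound valid for the whole class. For $s=0$ only the case $\eta=\max\Psi$ is left undecided. The examples have $\sigma_0\delta_0=\eta$, so the form of the criterion for the Gauss-Newton method is exact in the same sense.

For constant $\ell$ the boundary is elementary. Put $V=\theta^2+\cosh^2\theta$ and

$$j(\theta)=\frac{2\cosh^2\theta+\theta^2-\theta\sinh\theta\cosh\theta}{2V^{3/2}},\qquad h(\theta)=\frac{(2\theta^2+\cosh^2\theta)\sinh\theta-\theta\cosh\theta}{2V^{3/2}},$$

$$r(\theta)=V^{-1/2}\sinh\theta .$$

Let $\theta^*\approx2.265$ be the first positive zero of $j(\theta)$. Since $j(0)=1$, every number in $[0,1)$ equals $j(\theta)$ for some $\theta\in(0,\theta^*]$.

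**Corollary 4.3.** *Let $m>n$ and $\ell\equiv L$. Let $h,j$ be given by (1.2), with $j=j(\theta)$, $0<\theta\le\theta^*$. If $h<h(\theta)$, or if $h=h(\theta)$ and $j>0$, then for every $f\in\mathcal F$, every iteration satisfying (d) and (e) converges to a stationary point within the distance $\sigma r(\theta)/L$. If $h>h(\theta)$, some $f\in\mathcal F$ has no stationary point. The latter is also true whenever $j\ge1$ and $h>0$.*

*Proof:* Changes of scale in $x$ and $f$ preserve $h$, $j$ and $L\rho/\sigma$. So we may take $L=1$ and $\sigma^2=V$. For $\rho=\sinh\theta$ and $\beta=1$ we find

$$m_0=\theta,\qquad m_1=\cosh\theta-1,\qquad M=\tfrac12(\theta+\sinh\theta\cosh\theta).$$

Then (4.1) is the equation $j=j(\theta)$. Moreover $g=\cosh\theta$, $\lambda=1$, $D(\rho)=0$ and $\Psi(\rho)=Vh(\theta)$. Apply Theorem 4.2(i) and Lemma 4.1. ∎

For small $\theta$ we have $j(\theta)=1-2\theta^2+O(\theta^4)$ and $h(\theta)=\frac43\theta^3+O(\theta^5)$. This gives the asymptotic formula of the Introduction. Table 1 lists rounded values. Its last column shows that Kantorovich's constant $1/2$ is slightly too large for overdetermined problems, even when $s=0$.

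TABLE 1

| $\theta$ | 0.25 | 0.5 | 0.75 | 1 | 1.5 | 2 | $\theta^*$ |
|---|---|---|---|---|---|---|---|
| $j(\theta)$ | 0.8889 | 0.6658 | 0.4652 | 0.3176 | 0.1336 | 0.0324 | 0 |
| $h(\theta)$ | 0.0178 | 0.0957 | 0.1989 | 0.2900 | 0.4107 | 0.4708 | 0.4870 |
| $r(\theta)$ | 0.238 | 0.422 | 0.550 | 0.639 | 0.763 | 0.851 | 0.887 |

## 5. Checking the hypotheses.

For twice continuously differentiable $f$ the hypotheses can be tested during the computation by interval arithmetic, as in [17]. For constant $\ell$, with $\theta=\operatorname{arsinh}(\rho/\beta)$, the integrals at $\tau=\rho$ are

$$m_0=\ell\theta,\qquad M=\tfrac\ell2\left(\rho\sqrt{\beta^2+\rho^2}+\beta^2\theta\right),\qquad m_2=M-\beta^2m_0 .$$

The procedure is as follows.

I. Call the current iterate $x_0$. Compute a lower bound for $\sigma_0$ and upper bounds for $\eta_0$ and $s_0$. Bounds suffice, because $G$ is nondecreasing in $s$ and nonincreasing in $\sigma$.

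II. On a box containing a trial ball $S(x_0,R)$, compute an upper bound $L$ for the square root of the sum of the squares of all second partial derivatives of the components of $f$. Then (a) holds for $\rho\le R$ with $\ell\equiv L/k$.

III. Search for $\rho\le R$, $\beta>0$ and $k\le1$ which satisfy (b) and (2.4), taking $\beta$ near the root of (4.1). Only the final evaluation of the two inequalities has to be rigorous.

IV. If the search succeeds, Theorem 3.2 applies to all later steps, and the damping may be changed within its limits without a new test. Otherwise take another step and return to I.

## 6. Examples.

In both examples $x_0=0$ and $\sigma_0=1$. Decimal values are rounded.

**1)** Let $f(x)=(x-h,\ j-x^2/2)$, so that $L=1$.

Theorem 4.3 of [17] requires here $4(K_2\rho+\gamma)<1$ and $2h\le\rho\,[1-4(K_2\rho+\gamma)]$, where $K_2$ bounds $|N'|$ and $\gamma\ge|\langle f''(0),f(0)\rangle|$. This forces $j<1/4$. The map $(x-h-x^2/2,\ j)$ has the same data and $K_2\ge2$. For it the same conditions force $2h\le\rho(1-8\rho)$, that is, $h\le1/64$.

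Returning to the first map, put $x=0$ in (1.3) and let $y\to0$. This shows that $\kappa\ge j$. Since $\Delta$ is decreasing, (1.4) requires $h\le\Delta(j)$.

Take $h=0.09$ and $j=0.66$. Neither earlier criterion applies, since $j>1/4$ and $\Delta(0.66)=0.076$. With $\ell\equiv1$, $\rho=0.33$ and $\beta=0.74$ we find $a=0.1090$, $b=0.00386$ and $G=0.2390$. So (b) and (2.4) hold strictly. All the methods of Theorem 3.2 converge to the unique minimizer of $\|f\|$ in $|x|\le0.33$. The minimizer is $x^*=0.2435$.

**2)** This example shows that the spectral norm cannot simply be substituted in (a). Let

$$f(u,v)=\big(u-0.01,\ \ v-uv,\ \ 0.9+\tfrac12(v^2-u^2)\big).$$

The Lipschitz constant of $J$ is $1$ in the spectral norm and $\sqrt2$ in the Frobenius norm. We have $\eta_0=0.01$ and $s_0=0.9$. With $\ell\equiv1$, $\rho=0.15$ and $\beta=0.9$ we find $a=0.0225$ and $G=0.1372$, so (b) and (2.4) hold strictly. The point $x^*=(u^*,0)$ with $0.1u^*+u^{*3}/2=0.01$, that is $u^*=0.0956$, is stationary.

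By symmetry, the second component of the Gauss-Newton map has the form $Q(u,v)\,v$ with $Q$ continuous. On the axis $v=0$,

$$Q=-\frac{0.9-u^2/2-d^{(1)}}{(1-u)^2},$$

where $d^{(1)}$ is the first component of the step. Thus $Q$ does not vanish at the iterates which start from the origin, and $Q(x^*)=-1.09$.

Suppose Theorem 3.2 held with the spectral norm. Then for all small $\epsilon\ne0$ the Gauss-Newton iterates from $(0,\epsilon)$ would satisfy $\|x_\nu-x^*\|\le k^\nu\rho$, with $k<1$ independent of $\epsilon$. From a fixed index onward they would lie where $|Q|>1$. Up to that index their second components are nonzero, by continuity in $\epsilon$. These components could then not tend to zero, which is a contradiction.

## REFERENCES

[1] Argyros I. K. and George S., "Expanding the applicability of the Gauss-Newton method for a certain class of systems of equations", J. Numer. Anal. Approx. Theory 45 (2016), pp. 3-13.

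[2] Bartle R. G., "Newton's method in Banach spaces", Proc. Amer. Math. Soc. 6 (1955), pp. 827-831.

[3] Bergou E., Diouane Y. and Kungurtsev V., "Convergence and complexity analysis of a Levenberg-Marquardt algorithm for inverse problems", arXiv:2004.03005.

[4] Bryson A. E. and Ho Y.-C., "Applied Optimal Control", Blaisdell, Waltham (1969).

[5] Dedieu J.-P. and Kim M.-H., "Newton's method for analytic systems of equations with constant rank derivatives", J. Complexity 18 (2002), pp. 187-209.

[6] Deuflhard P. and Heindl G., "Affine invariant convergence theorems for Newton's method and extensions to related methods", SIAM J. Numer. Anal. 16 (1979), pp. 1-10.

[7] Ferreira O. P., Gonçalves M. L. N. and Oliveira P. R., "Local convergence analysis of the Gauss-Newton method under a majorant condition", J. Complexity 27 (2011), pp. 111-125.

[8] Ferreira O. P. and Svaiter B. F., "Kantorovich's majorants principle for Newton's method", Comput. Optim. Appl. 42 (2009), pp. 213-229.

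[9] Gonçalves M. L. N. and Oliveira P. R., "Convergence of the Gauss-Newton method for a special class of systems of equations under a majorant condition", Optimization 64 (2015); cited by the numbering of arXiv:1206.4103.

[10] Hartley H. O., "The modified Gauss-Newton method for the fitting of nonlinear regression functions by least squares", Technometrics 3 (1961), pp. 269-280.

[11] Häussler W. M., "A Kantorovich-type convergence analysis for the Gauss-Newton-method", Numer. Math. 48 (1986), pp. 119-125.

[12] Hildebrand R., "Optimal step length for the Newton method near the minimum of a self-concordant function", arXiv:2003.08650.

[13] Hu N., Shen W. and Li C., "Kantorovich's type theorems for systems of equations with constant rank derivatives", J. Comput. Appl. Math. 219 (2008), pp. 110-122.

[14] Li C., Hu N. and Wang J., "Convergence behavior of Gauss-Newton's method and extensions of the Smale point estimate theory", J. Complexity 26 (2010), pp. 268-295.

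[15] Marquardt D. W., "An algorithm for least-squares estimation of nonlinear parameters", J. Soc. Indust. Appl. Math. 11 (1963), pp. 431-441.

[16] Oymak S. and Soltanolkotabi M., "Overparameterized nonlinear learning: gradient descent takes the shortest path?", arXiv:1812.10004.

[17] Pereyra V., "Iterative methods for solving nonlinear least squares problems", MRC Technical Summary Report 622, University of Wisconsin, Madison (1966).

[18] Wang X., "Convergence of Newton's method and inverse function theorem in Banach space", Math. Comp. 68 (1999), pp. 169-186.

[19] Yudin N. and Gasnikov A., "Optimal Gauss-Newton methods: lower complexity bounds and matching algorithms for nonlinear systems", arXiv:2612.00355.
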